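# Optimal Exit Probabilities and Feedback Gain

Claude

*Autonomous unpublished manuscript*

**Abstract:** A diffusion with noise intensity ε is to be kept in a bounded region up to a fixed time. Its drift is affine in a control, and both the control and its coefficient have norm at most 1. Fleming and Tsai showed that the least exit probability is $e^{-(I+o(1))/\varepsilon}$, where $I$ is the lower value of a differential game. We ask how steep a feedback law must be to achieve this exponent. For a control in $[-1,1]$, Lipschitz constant $\kappa/\varepsilon$ secures at least $\Theta(\kappa)I$, where $\Theta(\kappa)$ is the bottom of the spectrum of an explicit Schrödinger operator. No larger fraction holds for all such systems, and $\Theta(\kappa)=1$ exactly when $\kappa\ge\kappa_c=0.684\ldots$. For vector controls in a convex set, Lipschitz constant $1/\varepsilon$ suffices in every dimension. Lipschitz constants which tend to infinity more slowly than $1/\varepsilon$ yield the supremum of the Ventcel–Freidlin exponents of fixed Lipschitz laws. This can be an arbitrarily small fraction of $I$.

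## 1. Introduction

Let $D\subset\mathbb R^n$ be bounded and open, let $x_0\in D$, and let $T>0$. A feedback law is a Borel function $\underline y$ from $[0,T]\times\mathbb R^n$ into a control set $Y$. It determines a process ξ by

$$d\xi=b(\xi,\underline y(t,\xi))\,dt+\varepsilon^{1/2}dw,\qquad \xi(0)=x_0,\tag{1.1}$$

with $w$ a Brownian motion. We suppose that $Y$ is a compact convex subset of the closed unit ball of $\mathbb R^m$, and that

$$b(x,y)=b_0(x)+G(x)y,\qquad \|G(x)\|\le1 .\tag{1.2}$$

The bound on $G$ only fixes the unit of length. If instead $\|G\|\le k$, read $k\kappa/\varepsilon$ for $\kappa/\varepsilon$ below. We call the system *single-input* if $Y=[-1,1]$.

Let τ be the exit time from $D$, let $q^\varepsilon_{\underline y}=P(\tau\le T)$, and let $q^\varepsilon$ be the minimum of $q^\varepsilon_{\underline y}$ over all laws. Fleming and Tsai [FT] proved that

$$\lim_{\varepsilon\to0}-\varepsilon\log q^\varepsilon=I,\tag{1.3}$$

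the lower value of a differential game. For a fixed law which is Lipschitz in $x$, the Ventcel–Freidlin estimates [FW] give

$$\lim_{\varepsilon\to0}-\varepsilon\log q^\varepsilon_{\underline y}=I_{\underline y}=\inf\frac12\int_0^{T_1}\big|b(\phi,\underline y(t,\phi))-\dot\phi\big|^2dt .\tag{1.4}$$

The infimum is over paths φ from $x_0$ which reach $\partial D$ at some time $T_1\le T$.

The game in [FT] is motivated by the idea of maximizing $I_{\underline y}$. Its authors point out that they could not prove (1.3) in this way, because (1.4) needs a Lipschitz law and may not be uniform in the law. We ask what the Lipschitz restriction costs.

Call the Lipschitz constant of $\underline y(t,\cdot)$, maximized over $t$, the *gain* of $\underline y$. Put

$$q^\varepsilon(K)=\inf\{q^\varepsilon_{\underline y}:\ \text{gain}\le K\},\qquad J=\sup\{I_{\underline y}:\ \text{gain}<\infty\}.$$

The answer is expressed through the saturated linear function $\omega(r)=\max(-1,\min(\kappa r,1))$ and the number

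$$\Theta(\kappa)=\inf\Big\{\int_{\mathbb R}\big[\psi'^2+(\omega^2+\omega')\psi^2\big]dr:\ \int_{\mathbb R}\psi^2dr=1\Big\}.\tag{1.5}$$

We shall see that $\Theta(\kappa)\le\min(2\kappa,1)$, and that $\Theta(\kappa)=1$ if and only if $\kappa\ge\kappa_c=0.684\ldots$. Our main results (Theorems 4.1 and 4.2) say that every single-input system satisfies

$$\liminf_{\varepsilon\to0}-\varepsilon\log q^\varepsilon(\kappa/\varepsilon)\ge\Theta(\kappa)I,\tag{1.6}$$

and that for no κ can $\Theta(\kappa)$ be replaced by a larger constant valid for all of them. Thus gain $\kappa_c/\varepsilon$ always achieves the full exponent $I$, and no smaller multiple of $1/\varepsilon$ always does.

For general $Y$, gain $1/\varepsilon$ achieves $I$ (Theorem 4.3). Gains which tend to infinity but are $o(1/\varepsilon)$ achieve exactly $J$ (Theorem 4.4). The ratio $J/I$ can be arbitrarily small. So the formula $I=\sup I_{\underline y}$ over Lipschitz laws is false in general.

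A heuristic argument suggests (1.5). Suppose that the state has to pass an obstacle on one side or the other. The law $y=\operatorname{sgn}x$ pushes it away from the dividing line, and the chance of staying on that line for time $t$ is about $e^{-t/2\varepsilon}$. A Lipschitz law must leave a transition layer, and the steepest one allowed is $\omega(x/\varepsilon)$. The chance of staying in this layer is about $e^{-\Theta t/2\varepsilon}$. For $\kappa\ge\kappa_c$ it is no cheaper to stay inside the layer than beside it. The proof must show that moving or curved dividing surfaces, with arbitrary data on their two sides, are never worse than this symmetric one.

Formula (1.3) was later obtained by viscosity methods [FS]. Dupuis and Kushner [DK] allowed degenerate noise, and found nearly optimal controls, independent of ε, which use the past of the noise. Related escape criteria are treated in [BD] and, with path-dependent coefficients, in [CF]. These results place no bound on the gain. It is well known in deterministic games and stabilization that continuous feedback can be inferior to discontinuous feedback [KS], [CLSS]. It is also known that ε is the critical length scale for oscillating drifts [DS]. We know of no earlier determination of the gain needed in (1.3).

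In §2 we approximate the value of the game from below by a maximum of smooth functions, and study Θ. In §3 we construct two kinds of laws of high gain, and prove two lower bounds for probabilities under laws of given gain. The theorems are in §4.

## 2. Preliminary Results

As in [FT], $\partial D$ is of class $C^3$. The functions $b_0,G$ are $C^1$ and bounded, with bounded derivatives. Let $B_1$ bound $|b|$, and let $B_2$ bound its Lipschitz constant in $x$. Put

$$H(x,p)=\max_{y\in Y}p\cdot b(x,y)-\tfrac12|p|^2 .$$

Let $I^\varepsilon(t,x;T)$ be $-\varepsilon\log$ of the least exit probability for initial data $(t,x)$. We use three facts from [FT].

(i) $I^\varepsilon$ depends on $t,T$ only through $T-t$. For $t<T$ it is $C^{1,2}$, vanishes on $\partial D$, and satisfies $I^\varepsilon_t+\frac\varepsilon2\Delta I^\varepsilon+H(x,I^\varepsilon_x)=0$ ([FT, §2]).

(ii) If $T-t$ stays in a compact subset of $(0,\infty)$, then $0\le I^\varepsilon\le M_0\operatorname{dist}(x,\partial D)$ for small ε, with $M_0$ independent of ε ([FT, Lemma 2.2]).

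(iii) $I^\varepsilon(0,x;T)$ tends to a limit $I(0,x;T)$, which is continuous in $T$ ([FT, Theorem 4.1, Corollary 4.1]).

Constants $C,c>0$ never depend on ε.

The first lemma combines the regularization of [LL] with one step of the discrete game in [FT].

**Lemma 2.1.** *Given $\eta>0$, there exist a finite set $Y_0\subset Y$, a partition $t_j=j\delta$ of $[0,T]$, and functions $W^y(t,x)$, $y\in Y_0$, with the following properties. On each slab $[t_j,t_{j+1})\times\mathbb R^n$ they are smooth and bounded, with bounded derivatives. With $W=\max_yW^y$,*

(a) $W^y_t+b(x,y)\cdot W^y_x-\frac12|W^y_x|^2\ge-\eta$;

(b) $W(t_j,x)\ge W(t_j-,x)-\eta\delta$;

(c) $W(0,x_0)\ge I-\eta$, *and* $W(t,x)\le\eta$ *for* $x\notin D$;

(d) $|W^y_x-W^{y'}_x|\le(1+\eta)|y-y'|$.

*For a single-input system one can take $Y_0=\{-1,1\}$.*

*Proof.* It is enough to obtain these statements with η replaced by a fixed multiple of η. By (iii), choose $T'>T$ with $I(0,x_0;T')\ge I-\eta$. Fix $T''\in(T,T')$. Let $u=I^{\varepsilon_0}(\cdot,\cdot;T')$ on $[-1,T'']\times D$, and $u=0$ for $x\notin D$. For $X=(t,x)\in[0,T]\times\mathbb R^n$ put

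$$v(X)=\max_{X'}\big[u(X')-|X-X'|^2/2\gamma\big].$$

We choose γ small, and then $\varepsilon_0$ small. By (ii), a maximizer $X'=(t',x')$ has $-1<t'<T''$. Let $(p_0,p)=(X'-X)/\gamma$.

If $x'\in D$, then $u_t=p_0$, $u_x=p$ and $\Delta u\le n/\gamma$ at $X'$. Hence $p_0+H(x',p)\ge-n\varepsilon_0/2\gamma$. If $x'\notin D$, then $v\ge0$ forces $X'=X$, and the same inequality is trivial. Moreover $H(x,p)\ge H(x',p)-B_2\gamma|p|^2$.

This last error is absorbed by passing to $V=(1-2B_2\gamma)v$ and multiplying $(p_0,p)$ by the same factor. The function $V$ is bounded, it is Lipschitz with some constant Λ, and $V+|X|^2/2\gamma$ is convex. At each $X$ there is a vector $(p_0,p)$ of length at most Λ such that

$$V(X+Z)\ge V(X)+(p_0,p)\cdot Z-|Z|^2/2\gamma,\qquad p_0+H(x,p)\ge-\eta .\tag{2.1}$$

Also $V(0,x_0)\ge I-3\eta$. By (ii), $V\le M_0^2\gamma/2\le\eta$ for $x\notin D$.

Choose $Y_0$ so that restricting $y$ to $Y_0$ changes $H$ by at most η when $|p|\le\Lambda$. Let $\tilde b$ be a mollification of $b$ in $x$ with $\Lambda|\tilde b-b|\le\eta$. Take $\delta\le\min(1,\gamma/2)$ small. Let $V_j$ be a mollification of $V(t_{j+1},\cdot)$ which differs from it by at most $\eta\delta$, and put

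$$f(s,x)=\min_{x'}\big[V_j(x')+|x-x'|^2/2s\big],\qquad f(0,\cdot)=V_j .$$

The Hessian of $V_j$ is at least $-1/\gamma$. Therefore $f$ is smooth for $0\le s\le\delta$, with bounded derivatives, and

$$f_s=-\tfrac12|f_x|^2,\qquad |f_x|\le\Lambda,\qquad s\|f_{xx}\|\le1 .$$

On the $j$-th slab define

$$W^y(t,x)=f\big(s,\,x+s\tilde b(x,y)\big),\qquad s=t_{j+1}-t .$$

Then $W^y_t=\frac12|f_x|^2-\tilde b\cdot f_x$ and $W^y_x=(1+s\tilde b_x)^{\mathsf T}f_x$. For small δ this gives (a). It also gives (d), since $sf_x$ is 1-Lipschitz and $\tilde b$ is affine in $y$, with $|\tilde b(x,y)-\tilde b(x,y')|\le|y-y'|$.

Next,

$$W^y(t_j,x)=\min_z\Big[V_j(x+\delta z)+\frac\delta2|z-\tilde b(x,y)|^2\Big],$$

and the minimizer has $|z|\le B_1+\Lambda$. Apply (2.1) with $Z=(\delta,\delta z)$, and use $p\cdot z+\frac12|z-\tilde b|^2\ge p\cdot\tilde b-\frac12|p|^2$. On maximizing over $Y_0$ we get $W(t_j,x)\ge V(t_j,x)-5\eta\delta$ for small δ.

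Since $W(t_j-,\cdot)=V_{j-1}$, we have (b) and the first part of (c). The second part follows from $W^y\le V_j(x)+\Lambda B_1\delta$. This proves Lemma 2.1.

Let $e(\kappa)$ be the least Neumann eigenvalue of $-\kappa^2d^2/ds^2+s^2$ on $[-1,1]$. It is continuous and increasing in κ, and $0<e<1/3$. We define $\kappa_c\in(2/3,1)$ as the unique root of

$$\kappa+e(\kappa)=1 .\tag{2.2}$$

Solving the eigenvalue equation by power series gives $\kappa_c=0.684\ldots$.

**Lemma 2.2.** *We have $\min(\kappa,1)\le\Theta(\kappa)\le\min(2\kappa,1)$, and $\Theta(\kappa)=1$ if and only if $\kappa\ge\kappa_c$. For $\kappa\le\kappa_c$, let $\alpha=(1-\Theta)^{1/2}$. Then $\psi''=(\omega^2+\omega'-\Theta)\psi$ has an even positive $C^1$ solution which is a multiple of $e^{-\alpha|r|}$ for $|r|\ge1/\kappa$.*

*Proof.* The potential $\omega^2+\omega'$ equals $\kappa^2r^2+\kappa$ for $|r|<1/\kappa$, and equals 1 outside. So the essential spectrum is $[1,\infty)$, and comparison with the harmonic oscillator gives $\Theta\le2\kappa$.

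The least Neumann eigenvalue on $[-1/\kappa,1/\kappa]$ is $\kappa+e(\kappa)$. Splitting the integral in (1.5) at $\pm1/\kappa$ gives $\Theta\ge\min(\kappa+e(\kappa),1)$.

If $\kappa<\kappa_c$, the Neumann eigenfunction, continued by slowly decaying exponentials, shows that $\Theta<1$. We then take for ψ the ground state. If $\kappa=\kappa_c$, we continue the Neumann eigenfunction by constants. This proves Lemma 2.2.

The next lemma says that a moving layer is no worse than a stationary one. The parameter λ will be the mean drift relative to the layer.

**Lemma 2.3.** *Let $\kappa\le\kappa_c$. There are Lipschitz functions $g_0,g_1$, constant on each half-line $\pm r\ge1/\kappa$, such that for every real λ the function $g=g_0+\lambda g_1$ satisfies*

$$g'-g^2+\omega'+(\lambda+\omega)^2\ge\Theta\,(\lambda^2+2\lambda\omega+1),\qquad |r|\ne1/\kappa .\tag{2.3}$$

*Proof.* Let $g_0=-\psi'/\psi$, so that $g_0'-g_0^2+\omega'+\omega^2=\Theta$. If $\alpha=0$, take $g_1=0$. Otherwise put

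$$g_1(r)=2\alpha^2\psi(r)^{-2}\int_r^\infty\omega\psi^2 .$$

This function is even and positive, and equals α for $|r|\ge1/\kappa$. It satisfies $g_1'-2g_0g_1+2\alpha^2\omega=0$. So the two sides of (2.3) differ by $\lambda^2(\alpha^2-g_1^2)$, and we must show that $g_1\le\alpha$.

The function $\zeta=g_0-\alpha\omega$ vanishes at $0$ and for $r\ge1/\kappa$. In between,

$$\zeta'-(g_0+\alpha\omega)\zeta=\Theta(1-\omega^2)-(1+\alpha)\kappa .$$

The right side is decreasing. After multiplication by a positive integrating factor, ζ therefore has a derivative which changes sign at most once, from plus to minus. Hence $\zeta\ge0$ for $r\ge0$.

It follows that $2\alpha\omega\psi^2\le-(\psi^2)'$ for $r\ge0$. Integrating from $r$ to ∞ gives $g_1\le\alpha$. This proves Lemma 2.3.

## 3. Estimates for Laws of Given Gain

In the first two lemmas, η and the functions $W^y$ of Lemma 2.1 are fixed. Constants may depend on them.

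**Lemma 3.1.** *Let the system be single-input, let $\kappa\le\kappa_c$, and let $\theta=\Theta(\kappa)$. For small ε there exist a law $\underline y$ of gain at most $\kappa/\varepsilon$ and a function $U$, smooth on each slab, such that for $x\in\overline D$*

$$|U-\theta W|\le C\varepsilon,\qquad U_t+\frac\varepsilon2\Delta U+b(x,\underline y)\cdot U_x-\frac12|U_x|^2\ge-6\eta .\tag{3.1}$$

*Proof.* Write $b=b_0+yb_1$, with $|b_1|\le1$. We work on one closed slab, with $x$ in a closed ball containing $D$. The law is extended outside the ball by nearest point projection. Put

$$A=\tfrac12(W^{1}+W^{-1}),\qquad F=\tfrac12(W^{1}-W^{-1}).$$

For a function $h(X,r)$ and a positive function $\beta(X)$, define

$$\mathcal E[h]=\theta A_t+hF_t+(b_0+\omega b_1)\cdot(\theta A_x+hF_x)-\tfrac12|\theta A_x+hF_x|^2+\tfrac12\beta h_r|F_x|^2,$$

where $\omega=\omega(r)$. This expression is concave in $(h,h_r)$. We shall find $h$, equal to $\pm\theta$ for large $\pm r$, with $\mathcal E[h]\ge-5\eta$.

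Let $N$ be the average of the left side of (a) over $y=\sigma=\pm1$, with weights $(1+\sigma\omega)/2$. Then $N\ge-\eta$. We begin with the continuous function

$$\beta=\max(b_1\cdot F_x,\eta)\big/\max(|F_x|,\eta)^2,$$

which satisfies $\beta|F_x|\le1$.

First consider $h=\theta\omega$. Expanding the squares gives

$$\mathcal E[\theta\omega]-\theta N=-\theta(1-\omega^2)\,b_1\cdot F_x+\frac{\theta(1-\theta)}2|A_x+\omega F_x|^2+\frac\theta2(1-\omega^2+\beta\omega')|F_x|^2 .$$

Hence

$$\mathcal E[\theta\omega]\ge-3\eta\quad\text{if } b_1\cdot F_x\le2\eta\ \text{ or }\ |r|>1/\kappa .\tag{3.2}$$

Now consider points where $b_1\cdot F_x\ge\eta$. Put

$$\nu=\frac{F_x}{|F_x|},\qquad a=b_1\cdot\nu,\qquad \lambda=\frac{F_t+b_0\cdot F_x}{a|F_x|}.$$

Here $\beta|F_x|=a$. Let $z=\theta A_x\cdot\nu+h|F_x|$ and $z_\sigma=W^\sigma_x\cdot\nu$, and let $A_x^\perp$ be the part of $A_x$ orthogonal to ν. Then

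$$\mathcal E[h]-\theta N=\frac{\theta(1-\theta)}2|A_x^\perp|^2+a(\lambda+\omega)z-\frac{z^2}2+\frac a2z_r-\theta\sum_\sigma\frac{1+\sigma\omega}2\Big[a(\lambda+\sigma)z_\sigma-\frac{z_\sigma^2}2\Big].$$

Each bracket is at most $a^2(\lambda+\sigma)^2/2$. So the sum is at most $a^2(\lambda^2+2\lambda\omega+1)/2$. Define $h^*$ by requiring that $z=a(\lambda+\omega+g)$, with $g$ as in Lemma 2.3. Then

$$\mathcal E[h^*]-\theta N\ge\frac{a^2}2\Big[g'-g^2+\omega'+(\lambda+\omega)^2-\theta(\lambda^2+2\lambda\omega+1)\Big]\ge0 .\tag{3.3}$$

We next join the two profiles. Let $\chi_1(X)\in[0,1]$ be continuous, equal to 0 where $b_1\cdot F_x\le\eta$ and to 1 where $b_1\cdot F_x\ge2\eta$. Let $\chi_2(r)$ be 1 for $|r|\le1/\kappa$, 0 for $|r|\ge R$, and linear in between. Put

$$h=\theta\omega+\chi_1\chi_2(h^*-\theta\omega).$$

The function $h^*$ is bounded. By concavity, (3.2) and (3.3), we have $\mathcal E[h]\ge-3\eta-C|\chi_2'|\ge-4\eta$ when $R$ is large.

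The function $h$ is continuous, and Lipschitz in $r$, while $\mathcal E$ is linear in $h_r$ with continuous coefficients. We may therefore mollify $h$, and replace β by a slightly smaller smooth positive function, so that

$$\mathcal E[h]\ge-5\eta,\qquad \max\beta|F_x|<1,\qquad h=\pm\theta\ \text{ for }\pm r\ge R+1 .$$

Finally let $\Phi(X,r)=\int_0^rh(X,r')\,dr'$, and put

$$r=\beta F/\varepsilon,\qquad \underline y=\omega(r),\qquad U=\theta A+\frac\varepsilon\beta\,\Phi(X,r).$$

Since $W=A+|F|$, we have $|U-\theta W|\le C\varepsilon$.

Where $\pm r\ge R+1$, we have $\underline y=\pm1$, and $U$ is $\theta W^{\pm1}$ plus ε times a fixed smooth function. There (3.1) follows from (a) and $\theta\le1$.

Where $|r|\le R+1$, we have $F=O(\varepsilon)$. Hence $\varepsilon r_x=\beta F_x+O(\varepsilon)$ and $\varepsilon r_t=\beta F_t+O(\varepsilon)$. Up to errors $O(\varepsilon)$,

$$U_t=\theta A_t+hF_t,\qquad U_x=\theta A_x+hF_x,\qquad \varepsilon\Delta U=\beta h_r|F_x|^2 .$$

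So the differential expression in (3.1) equals $\mathcal E[h]+O(\varepsilon)$. In this region $\varepsilon|r_x|\le1$ for small ε, and elsewhere $\underline y$ is locally constant. Thus the gain is at most $\kappa/\varepsilon$. This proves Lemma 3.1.

With more than two control values the dividing surfaces can meet, and we use exponential weights instead. Such weights are used to smooth subsolutions in importance sampling [DW]. We apply them to the forward equation, where drifts mix linearly, as in [G].

**Lemma 3.2.** *Let $Y$ be general and $0<\theta\le1$. Put*

$$\mu^y=e^{\theta W^y/\varepsilon},\qquad \mu=\sum_{y\in Y_0}\mu^y,\qquad \underline y=\mu^{-1}\sum_{y\in Y_0}y\,\mu^y .$$

*This law has gain at most $\theta(1+\eta)/\varepsilon$. For small ε and $\varepsilon\le t\le T$, the density ρ of $\xi(t)$ satisfies*

$$\rho(t,x)\le C\varepsilon^{-n}\exp\big\{[\theta W(t,x)-\theta(I-\eta)+3\eta T]/\varepsilon\big\}.\tag{3.4}$$

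*Proof.* Let $\pi_y=\mu^y/\mu$. The derivative of $\underline y$ in a unit direction $v$ is

$$\frac\theta{2\varepsilon}\sum_{y,y'}\pi_y\pi_{y'}(y-y')\,(W^y_x-W^{y'}_x)\cdot v .$$

The bound on the gain follows from (d) and $\frac12\sum\pi_y\pi_{y'}|y-y'|^2\le\sum\pi_y|y|^2\le1$.

By (a), for small ε,

$$\mu^y_t-\frac\varepsilon2\Delta\mu^y+\operatorname{div}\big(b(x,y)\mu^y\big)\ge-\frac{2\eta}\varepsilon\mu^y .$$

Since $b$ is affine in $y$, we have $\sum b(x,y)\mu^y=b(x,\underline y)\mu$. So on each slab $e^{2\eta t/\varepsilon}\mu$ is a bounded supersolution of the Fokker–Planck equation satisfied by ρ.

After space and time are divided by ε, the process has unit diffusion and drift bounded by $B_1$. The Gaussian upper bound [A] at time 1 then gives

$$\rho(\varepsilon,x)\le C\varepsilon^{-n}e^{-c|x-x_0|^2/\varepsilon^2}\le C'\varepsilon^{-n}e^{-\theta W(0,x_0)/\varepsilon}\mu(\varepsilon,x).$$

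The second inequality holds because $W$ is Lipschitz on the first slab. By (b), $\mu(t_j-,x)\le Ce^{\eta\delta/\varepsilon}\mu(t_j,x)$. The comparison principle on successive slabs, with (c), gives (3.4). This proves Lemma 3.2.

We turn to lower bounds for probabilities. The first uses coupling by reflection [LR], in the manner of the spectral gap estimates of [CW].

**Lemma 3.3.** *Let $\kappa>0$ and $\theta'>\Theta(\kappa)$. Let $a(t,r)$ be Borel, with $|a|\le1$ and Lipschitz constant κ in $r$. Let $X^r$ solve $dX=a(t,X)dt+dB$, $X(0)=r$, where $B$ is a real Brownian motion. Then*

$$\int_{\mathbb R}P(|X^r(t)|\le1)\,dr\ge c\,e^{-\theta't/2}\qquad(t>0),$$

*where $c$ depends only on κ and $\theta'$.*

*Proof.* For each Brownian path, $r\mapsto X^r(t)$ is an increasing homeomorphism. Its inverse is obtained by solving the equation backward. Thus the integral equals $EZ^+(t)-EZ^-(t)$, where

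$$dZ^\pm=-a(t-s,Z^\pm)\,ds+d\hat B,\qquad Z^\pm(0)=\pm1,$$

and $\hat B$ is a Brownian motion.

Only the separate laws of $Z^+$ and $Z^-$ matter. So we may drive $Z^-$ by $-\hat B$ until it meets $Z^+$, and let them agree afterward. Before the meeting, $Z=(Z^+-Z^-)/2$ is a diffusion with unit variance and drift at least $-\omega(Z)$.

Choose $\ell$ so large that the least Dirichlet eigenvalue $\theta_\ell$ of $-d^2/dr^2+\omega^2+\omega'$ on $(-\ell,\ell)$ is at most $\theta'$. Let $\psi_\ell$ be the positive even eigenfunction, extended by zero. Define $f$ by

$$f(0)=0,\qquad f'(r)=\psi_\ell(r)\exp\int_0^r\omega .$$

On $(0,\ell)$ we have $(f''-2\omega f')'=-\theta_\ell f'$, and $f''-2\omega f'$ vanishes at 0. Beyond $\ell$, $f$ is constant. Therefore $f''-2\omega f'\ge-\theta'f$ almost everywhere on $(0,\infty)$.

Since $f'$ is nonnegative and Lipschitz, $e^{\theta's/2}f(Z(s))$ is a submartingale. As $f(r)\le Cr$, we obtain $EZ(t)\ge C^{-1}f(1)e^{-\theta't/2}$. This proves Lemma 3.3.

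**Lemma 3.4.** *Suppose that $\varepsilon K_\varepsilon\to0$. Then $-\varepsilon\log q^\varepsilon_{\underline y}\le I_{\underline y}+o(1)$, uniformly over laws of gain at most $K_\varepsilon$.*

*Proof.* A straight path shows that $I_{\underline y}\le C$ for all laws. Choose $\phi,T_1$ within ε of the infimum in (1.4). Then $\int|\dot\phi|^2\le C$, and so $T_1\ge c$.

Fix $R$, let ν be the exterior normal at $\phi(T_1)$, and put $\bar\phi(t)=\phi(t)+2R\varepsilon\nu t/T_1$. For small ε, the event

$$\mathcal A=\{|\xi-\bar\phi|\le R\varepsilon\ \text{ on }[0,T_1]\}$$

implies exit. Let $v=b(\xi,\underline y(t,\xi))-\dot{\bar\phi}$. Since $\varepsilon K_\varepsilon\to0$, on $\mathcal A$ we have $\frac12\int_0^{T_1}|v|^2\le\Gamma$, with a nonrandom $\Gamma=I_{\underline y}+o(1)$.

Let $\tilde P$ be the measure under which $\tilde w=\varepsilon^{-1/2}(\xi-\bar\phi)$ is a Brownian motion on $[0,T_1]$. Then

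$$\mathcal D=\frac{dP}{d\tilde P}=\exp\Big(\varepsilon^{-1/2}\!\int v\,d\tilde w-\frac1{2\varepsilon}\int|v|^2dt\Big).$$

For $a>0$, the exponential martingale gives $\tilde E[1_{\mathcal A}\mathcal D^{-a}]\le e^{a(1+a)\Gamma/\varepsilon}$. By Hölder's inequality,

$$P(\mathcal A)\ge\tilde P(\mathcal A)^{1+1/a}e^{-(1+a)\Gamma/\varepsilon}.$$

The Brownian small ball estimate gives $\tilde P(\mathcal A)\ge c\,e^{-C_nT/R^2\varepsilon}$, where $C_n$ depends only on $n$. Let $\varepsilon\to0$, then $R\to\infty$, then $a\to0$. This proves Lemma 3.4.

## 4. Main Results

The assumptions of §§1–2 remain in force.

**Theorem 4.1.** *For every single-input system and every $\kappa>0$,*

$$\liminf_{\varepsilon\to0}-\varepsilon\log q^\varepsilon(\kappa/\varepsilon)\ge\Theta(\kappa)I .$$

*In particular, $-\varepsilon\log q^\varepsilon(\kappa/\varepsilon)\to I$ if $\kappa\ge\kappa_c$.*

*Proof.* Since $q^\varepsilon(K)$ is nonincreasing in $K$, we may assume that $\kappa\le\kappa_c$. Use the law in Lemma 3.1.

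By Itô's formula and (3.1), $\exp\{-[U(t,\xi(t))+6\eta t]/\varepsilon\}$, stopped at τ, is a supermartingale on each slab. By (b), $U$ falls by at most $\eta\delta+C\varepsilon$ at each $t_j$. By (c), $U(0,x_0)\ge\theta(I-\eta)-C\varepsilon$, and $U\le\eta+C\varepsilon$ on $\partial D$. Hence

$$q^\varepsilon_{\underline y}\le C\exp\big\{-[\theta I-(2+7T)\eta]/\varepsilon\big\}.$$

Since η is arbitrary, the inequality follows. The last assertion follows from $q^\varepsilon(K)\ge q^\varepsilon$ and (1.3). This proves Theorem 4.1.

**Theorem 4.2.** *For every $\eta_0>0$ there is a single-input system in the plane, with $I>0$, such that for all $\kappa>0$*

$$\limsup_{\varepsilon\to0}-\varepsilon\log q^\varepsilon(\kappa/\varepsilon)\le(\Theta(\kappa)+\eta_0)I .$$

*Thus the constants $\Theta(\kappa)$ and $\kappa_c$ in Theorem 4.1 are best possible.*

*Proof.* The state will drift without control for a long time. It then has one unit of time in which to steer around a small obstacle.

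Let $0<\eta<1/10$, and put $S=1+8/\eta$, $T=S+2$, $M=(2T)^{1/2}/\eta$. Let χ be smooth with values in $[0,1]$, equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Take

$$b(x,y)=(M,\ \chi(x^1)y),\qquad x_0=(-MS,0).$$

Let $D$ be the open disc of radius $(M+1)T+2T^{1/2}$ about $x_0$, with the closed disc of radius η about $(M,0)$ removed. Note that $\xi^1(t)=M(t-S)+\varepsilon^{1/2}w^1(t)$ under every law.

To bound $I$ from below, use $\underline y=\operatorname{sgn}x^2$, with $\operatorname{sgn}0=1$. Outside an event of probability at most $e^{-(1+o(1))/\varepsilon}$, the outer circle is not reached and $|\varepsilon^{1/2}w^1|\le\eta M$ on $[0,T]$. Then $\chi(\xi^1(t))=1$ for $t\ge S+\eta$, and the obstacle can be hit only when $|t-S-1|\le2\eta$. At such times Tanaka's formula gives

$$|\xi^2(t)|\ge1-3\eta+\varepsilon^{1/2}[\tilde w(t)-\tilde w(S+\eta)],$$

where $\tilde w$ is a Brownian motion. A hit requires $|\xi^2(t)|\le\eta$. Hence

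$$I\ge\frac{(1-4\eta)^2}{2(1+\eta)} .\tag{4.1}$$

Now take any law of gain at most $\kappa/\varepsilon$. Condition on a path of $w^1$ with $|\varepsilon^{1/2}w^1|\le\eta/2$ on $[0,T]$. The probability of these paths tends to 1.

The control has no effect before time $S-\eta$. So $\xi^2(S-\eta)$ is normal with mean 0 and variance $\varepsilon(S-\eta)$. Its density is at least $c\,e^{-\eta/\varepsilon}$ on $[-4,4]$. Afterward $\xi^2$ is a one-dimensional diffusion whose drift is bounded by 1 and has Lipschitz constant at most $\kappa/\varepsilon$.

Let $\Pi(z)$ be the conditional probability that $|\xi^2(S+1)|\le\varepsilon$, given $\xi^2(S-\eta)=z$. For small ε this event puts $\xi(S+1)$ in the obstacle. Divide space and time by ε, and apply Lemma 3.3 with $\theta'=\Theta(\kappa)+\eta$. This gives

$$\int_{\mathbb R}\Pi(z)\,dz\ge c\,\varepsilon\,e^{-\theta'(1+\eta)/2\varepsilon}.$$

For $|z|>4$ the bound on the drift gives $\Pi(z)\le e^{-(|z|-2)^2/3\varepsilon}$. This part of the integral is negligible, since $\theta'(1+\eta)/2<1$.

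All constants are independent of the law and of the path $w^1$. Therefore

$$\limsup_{\varepsilon\to0}-\varepsilon\log q^\varepsilon(\kappa/\varepsilon)\le\tfrac12(\Theta(\kappa)+\eta)(1+\eta)+\eta .$$

By (4.1) and $\Theta\le1$, the right side is at most $(\Theta(\kappa)+\eta_0)I$ for all κ, once η is small. This proves Theorem 4.2.

**Theorem 4.3.** *For every system (1.2), with $Y$ a compact convex subset of the unit ball, and every $\kappa>0$,*

$$\liminf_{\varepsilon\to0}-\varepsilon\log q^\varepsilon(\kappa/\varepsilon)\ge\min(\kappa,1)\,I .$$

*In particular, $-\varepsilon\log q^\varepsilon(1/\varepsilon)\to I$.*

*Proof.* Use the law in Lemma 3.2 with $\theta=\min(\kappa,1)/(1+\eta)$. By (c), there is a $d>0$, independent of ε, such that $W\le2\eta$ within distance $d$ of $\partial D$.

Suppose that $\tau\le T$. Then either ξ is within $d$ of $\partial D$ at one of the times $\varepsilon,2\varepsilon,\ldots,T$, or it moves a distance $d$ between two consecutive times of $0,\varepsilon,2\varepsilon,\ldots,T$. The second event has probability at most $C\varepsilon^{-1}e^{-c/\varepsilon^2}$. By (3.4), the first has probability at most

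$$C\varepsilon^{-n-1}\exp\{-[\theta I-(3+3T)\eta]/\varepsilon\}.$$

Let $\varepsilon\to0$ and then $\eta\to0$, and use (1.3) for the last assertion. This proves Theorem 4.3.

**Theorem 4.4.** *For every system as in Theorem 4.3, if $K_\varepsilon\to\infty$ and $\varepsilon K_\varepsilon\to0$, then*

$$\lim_{\varepsilon\to0}-\varepsilon\log q^\varepsilon(K_\varepsilon)=J .$$

*For the system in Theorem 4.2, $J\le\eta_0I$.*

*Proof.* Every fixed law of finite gain is eventually admitted. So (1.4) shows that the lower limit is at least $J$. Lemma 3.4 shows that the upper limit is at most $J$.

For the system in Theorem 4.2, the same use of (1.4) gives $J\le(\Theta(\kappa)+\eta_0)I$ for every $\kappa>0$. Let $\kappa\to0$ and use $\Theta(\kappa)\le2\kappa$. This proves Theorem 4.4.

**Concluding remarks.** Theorems 4.1 and 4.2 determine the worst case over single-input systems. A particular system may do better than $\Theta(\kappa)I$. We have not shown that $-\varepsilon\log q^\varepsilon(\kappa/\varepsilon)$ converges for each such system when $\kappa<\kappa_c$.

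For vector controls, Theorems 4.2 and 4.3 place the threshold valid for all systems between $\kappa_c$ and 1. We do not know whether it equals $\kappa_c$. To extend Lemma 3.1, one would have to treat the points where three or more of the functions $W^y$ attain the maximum.
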